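\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\begin{document}

\title{On the validity of the $\chi^2$-test for mean proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Katiyar and Zhao proved that the likelihood ratio statistic for
  proportionality of two $p$-dimensional normal means is stochastically
  dominated by $\chi^2_{p-1}$. We prove this by a single substitution:
  at a suitable random slope, Fieller's pivot is exactly $\chi^2_{p-1}$.
  Their argument also yields a monotone likelihood ratio. We recover
  this stronger property from one calculus identity, without
  hypergeometric functions or Legendre polynomials.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X \sim \mathrm{N}(\mu_1, I_p)$ and $Y \sim \mathrm{N}(\mu_2, I_p)$
be independent, with $p \ge 2$, and consider the hypothesis $H_0$ that
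$\mu_2 = \beta\mu_1$ for some scalar $\beta$. Tests of $H_0$ are used in
genetic colocalization analysis \cite{plagnol,wallace} and, as tests of
overidentification, in instrumental variables regression. Known
covariance matrices $\Sigma$ and $c\Sigma$ are covered by passing to
$\Sigma^{-1/2}X$ and $(c\Sigma)^{-1/2}Y$.

The usual test is built from the pivot of Fieller \cite{fieller},
\[
  R(b) = \frac{\|Y - bX\|^2}{1 + b^2}, \qquad b \in \mathbb{R}.
\]
The likelihood ratio statistic is $R(\hat\beta) = \inf_b R(b)$, and the
test rejects when it exceeds $\chi^2_{p-1}(1-\alpha)$, the $(1-\alpha)$
quantile of $\chi^2_{p-1}$. The main theorem of Katiyar and Zhao
\cite{kz} says that this test is valid: under $H_0$, for every
$p \ge 2$, $\mu_1$ and $\beta$,
\begin{equation}
  \label{eq:dominance}
  \mathrm{P}\{R(\hat\beta) > t\} \le \mathrm{P}(\chi^2_{p-1} > t)
  \quad \text{for all } t \ge 0.
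\end{equation}
They start from the noncentral Wishart eigenvalue density of James
\cite{james}, expand it in Legendre polynomials, and prove an inequality
for those polynomials by induction. This gives more than
\eqref{eq:dominance}. It shows that the density $f$ of $R(\hat\beta)$
has a monotone likelihood ratio with respect to $\chi^2_{p-1}$, that is,
\begin{equation}
  \label{eq:mlr}
  \frac{f(t)}{t^{(p-3)/2} e^{-t/2}} \quad
  \text{is decreasing in } t > 0.
\end{equation}
Equivalently, the $p$-value of the test has an increasing density.

Bounds like \eqref{eq:dominance} have an earlier history. Schott
\cite{schott} found optimal ones for tests of dimensionality with an
estimated covariance matrix. The simplest earlier proof of
\eqref{eq:dominance} known to us is the argument of Guggenberger,
Kleibergen, Mavroeidis and Chen \cite{gkmc} for the subvector
Anderson--Rubin test. In the present model it runs as follows. Put
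$Z = (Y - \beta X)/\sqrt{1+\beta^2}$ and
$W = (X + \beta Y)/\sqrt{1+\beta^2}$. Check that $Z$ is standard normal
and independent of $W$, and that the infimum is unaffected by this
change of variables. Then discard the denominator and solve a least
squares problem:
\begin{equation}
  \label{eq:gkmc}
  R(\hat\beta) = \inf_s \frac{\|Z - sW\|^2}{1+s^2}
  \le \inf_s \|Z - sW\|^2
  = Z^T \Big(I_p - \frac{WW^T}{W^TW}\Big) Z.
\end{equation}
Given $W$, the last matrix is a projection of rank $p-1$, so the right
side is $\chi^2_{p-1}$. This argument does not give \eqref{eq:mlr}.

As noted in \cite{kz}, the weaker bound $\chi^2_p$ is immediate, because
$R(\hat\beta) \le R(\beta) \sim \chi^2_p$. The point of this note is
that \eqref{eq:dominance} follows in the same way once $\beta$ is
replaced by a better slope. Section~\ref{sec:dominance} contains the
whole proof. Sections~\ref{sec:exact} and~\ref{sec:mlr} give a separate
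short proof of \eqref{eq:mlr}, and Section~\ref{sec:illustration} shows
that \eqref{eq:dominance} is sharp. We assume $H_0$ throughout, and use
it only through the fact that $\mu_1$ and $\mu_2$ lie on one line
through the origin.

\section{Proof of stochastic dominance}
\label{sec:dominance}

The function $R$ does not depend on the choice of orthonormal basis in
$\mathbb{R}^p$, so take the first axis to contain $\mu_1$ and $\mu_2$.
Let $\tilde\beta = Y_1/X_1$, which is defined almost surely. This slope
fits the first coordinate exactly, so
\begin{equation}
  \label{eq:substitution}
  R(\hat\beta) \le R(\tilde\beta)
  = \sum_{i=2}^{p}
    \Bigg( \frac{Y_i - \tilde\beta X_i}{\sqrt{1 + \tilde\beta^2}} \Bigg)^2 .
\end{equation}
Given $(X_1, Y_1)$, the slope $\tilde\beta$ is a constant and
$X_2, Y_2, \dotsc, X_p, Y_p$ are independent $\mathrm{N}(0,1)$. Hence so
are the $p-1$ variables in parentheses, and
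$R(\tilde\beta) \sim \chi^2_{p-1}$. This proves \eqref{eq:dominance}.
\hfill$\square$

\medskip

Compared with \eqref{eq:gkmc}, there is no reparametrization of the
slope, no discarded denominator, no least squares problem and no random
projection. The only inequality is the definition of an infimum, and the
$\chi^2$ law appears directly as a sum of squares. The proof also shows
where the degree of freedom goes. Only one coordinate carries any
signal, and the slope is spent on fitting it. The law of that coordinate
plays no role.

The substitution has close relatives. To handle several nuisance
parameters, Guggenberger, Kleibergen and Mavroeidis \cite{gkm} rotate
the columns of a Gaussian matrix by an orthogonal matrix computed from
some of its rows; see also \cite[Appendix A.1]{hw}. There the rotation
reduces many columns to two. Equation \eqref{eq:substitution} can be
read as the same device used to reduce two columns to one, where it
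becomes a division of two scalars. Also, when $\mu_1 \ne 0$, the slope
$\tilde\beta = \mu_1^TY/\mu_1^TX$ is the instrumental variables
estimator with the unknown $\mu_1$ as instrument. Londschien and
B\"uhlmann \cite[Technical condition 1]{lb} use an infeasible estimator
of this kind for a Lagrange multiplier test. We have not found
\eqref{eq:substitution} given as a proof of \eqref{eq:dominance}.

\section{Exact distribution of $R(\hat\beta)$}
\label{sec:exact}

For \eqref{eq:mlr} we need the density of $R(\hat\beta)$. Let
$S = (X\ Y)^T(X\ Y)$ have eigenvalues $\lambda_1 \ge \lambda_2$. Since
$R(b)$ is the Rayleigh quotient of $S$ at $(-b,1)^T$, we have
$R(\hat\beta) = \lambda_2$, as in \cite{kz}. The only result we quote is
the central Wishart density \cite[Theorem 3.2.1]{muirhead}: if
$\mu_1 = \mu_2 = 0$ and $p \ge 2$, then $(S_{11}, S_{12}, S_{22})$ has
density proportional to
\begin{equation}
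  \label{eq:wishart}
  (\det S)^{(p-3)/2} e^{-\operatorname{tr}(S)/2}
\end{equation}
on the positive definite matrices.

In the noncentral case, put $\kappa = \|\mu_1\|^2 + \|\mu_2\|^2$.
Multiplying $(X\ Y)$ on the right by a fixed orthogonal matrix changes
neither the eigenvalues of $S$ nor the law of the noise. The mean matrix
has rank at most one, so we may assume that $\mu_2 = 0$ and
$\|\mu_1\|^2 = \kappa$. The law of $S$ does not depend on the direction
of $\mu_1$, so we may also draw $\mu_1$ uniformly from the sphere of
radius $\sqrt\kappa$. The density of $(X,Y)$ at $(x,y)$, relative to the
central case, is then $\mathrm{E}\exp(\mu_1^Tx - \kappa/2) = h(\|x\|^2)$,
where
\[
  h(a) = e^{-\kappa/2} \sum_{j=0}^{\infty}
  \frac{\mathrm{E}(U^{2j})}{(2j)!} (\kappa a)^j
\]
and $U$ is one coordinate of a uniform unit vector in $\mathbb{R}^p$.
The series converges everywhere and its coefficients are nonnegative.
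Thus $h$ is smooth, positive and convex on $[0,\infty)$, and
$h(a) \le e^{\sqrt{\kappa a}}$. Nothing else about $h$ will be used.

Because $\|X\|^2 = S_{11}$, the density of $S$ is proportional to
$h(S_{11})$ times \eqref{eq:wishart}. Let $\theta \in [0,\pi)$ be the
angle of the leading eigenvector and let $\delta = \lambda_1-\lambda_2$.
Then
\[
  S_{11} = \lambda_1 - \delta\sin^2\theta, \qquad
  S_{12} = \delta\sin\theta\cos\theta, \qquad
  S_{22} = \lambda_2 + \delta\sin^2\theta,
\]
and the Jacobian with respect to $(\lambda_1,\lambda_2,\theta)$ has
absolute value $\delta$. Integrating out $\theta$ and $\lambda_1$, and
using the symmetry $\theta \mapsto \pi - \theta$, we obtain
\begin{equation}
  \label{eq:ratio}
  \frac{f(t)}{t^{(p-3)/2}e^{-t/2}} \propto
  \int_t^\infty \lambda^{(p-3)/2} e^{-\lambda/2}\,
  H_\lambda(\lambda - t)\, \mathrm{d}\lambda ,
\end{equation}
where
\[
  H_\lambda(\delta) = \delta \int_0^{\pi/2}
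  h(\lambda - \delta\sin^2\theta)\, \mathrm{d}\theta,
  \qquad 0 \le \delta \le \lambda .
\]
The bound on $h$ makes the integral in \eqref{eq:ratio} finite for every
$t > 0$. Averaging over the circle is a known way to write the rank-one
case of James's density; see, for example, \cite[Appendix A]{matsuda}.

\section{Proof of monotone likelihood ratio}
\label{sec:mlr}

In \eqref{eq:ratio} the integrand is positive and the range of
integration shrinks as $t$ grows. It therefore suffices to show that
$H_\lambda(\delta)$ is increasing in $\delta$ for each fixed $\lambda$.
This is the monotonicity that \cite{kz} verify term by term in their
Legendre series. We obtain it from convexity alone.

In the central case $h = 1$ and $H_\lambda(\delta) = \pi\delta/2$, so
there is nothing to prove. In general, write
$a = \lambda - \delta\sin^2\theta$, so that
\[
  H_\lambda'(\delta) = \int_0^{\pi/2}
  \{ h(a) - \delta\sin^2\theta\, h'(a) \}\, \mathrm{d}\theta .
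\]
Let $\psi(\theta) = \cos\theta\,(\sin\theta - \theta\cos\theta)$. This
function vanishes at $0$ and $\pi/2$, and it is nonnegative in between
because $\tan\theta \ge \theta$. From
$\psi'(\theta) = \theta\sin 2\theta - \sin^2\theta$ and
$\partial a/\partial\theta = -\delta\sin 2\theta$ we get the identity
\[
  h(a) - \delta\sin^2\theta\, h'(a)
  = \frac{\partial}{\partial\theta}
    \{ \theta h(a) + \delta\psi(\theta) h'(a) \}
    + \delta^2 \psi(\theta)\sin 2\theta\; h''(a).
\]
The last term is nonnegative since $h$ is convex. Integrating over
$[0,\pi/2]$ gives
\[
  H_\lambda'(\delta) \ge \frac{\pi}{2}\, h(\lambda - \delta) > 0,
\]
which proves \eqref{eq:mlr}. \hfill$\square$

\section{Analytic illustration}
\label{sec:illustration}

The simulations in \cite{kz} suggest that the size of the test rises to
$\alpha$ as $\kappa$ grows. This is known to be true
\cite[Theorem 1]{gkm}. The monotonicity goes back to Perlman and Olkin
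\cite{po}, and Matsuda \cite{matsuda} treats means of any rank. Both the
monotonicity and the limit can be read off from the construction of
Section~\ref{sec:dominance}.

In the coordinates of that section, let $r^2 = X_1^2 + Y_1^2$, and let
$A$ and $B$ be the vectors with entries
\[
  A_i = \frac{Y_i - \tilde\beta X_i}{\sqrt{1+\tilde\beta^2}}, \qquad
  B_i = \frac{X_i + \tilde\beta Y_i}{\sqrt{1+\tilde\beta^2}}, \qquad
  i = 2, \dotsc, p.
\]
Conditioning on $(X_1,Y_1)$ shows that $A$, $B$ and $r$ are independent,
with $A, B \sim \mathrm{N}(0, I_{p-1})$. The same orthogonal map sends
the first row of $(X\ Y)$ to $(0, \pm r)$, so
\[
  R(\hat\beta) = \min_{\phi}
  \big\{ \|A\cos\phi + B\sin\phi\|^2 + r^2\sin^2\phi \big\}.
\]
The right side is nondecreasing in $r$. It tends to $\|A\|^2$ as
$r \to \infty$, because the minimizer satisfies
$r^2\sin^2\phi \le \|A\|^2$. Now $r^2$ is noncentral $\chi^2_2$ with
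noncentrality $\kappa$, so it is stochastically increasing in $\kappa$
and tends to infinity in probability as $\kappa \to \infty$. Hence the
size is nondecreasing in $\kappa$ with limit $\alpha$, and
\eqref{eq:dominance} cannot be improved uniformly over $H_0$.

For $p = 3$ the other extreme is also explicit. When $\kappa = 0$,
\eqref{eq:ratio} gives $f(t) = e^{-t}$, while
$\chi^2_2(1-\alpha) = -2\log\alpha$. The size therefore runs from
$\alpha^2$ at $\kappa = 0$ up to $\alpha$. At $\alpha = 5\%$ the lower
value is $0.25\%$, which agrees with the simulated sizes of $0.3\%$ for
$p = 2$ and $0.2\%$ for $p = 5$ in \cite[Table 1]{kz}.

\begin{thebibliography}{99}

\bibitem{fieller}
Fieller, E. C. (1954). Some problems in interval estimation.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{16} 175--185.

\bibitem{gkm}
Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2019). A more
powerful subvector Anderson Rubin test in linear instrumental variables
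regression. \emph{Quantitative Economics} \textbf{10} 487--526.

\bibitem{gkmc}
Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On
the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier
tests in linear instrumental variables regression.
\emph{Econometrica} \textbf{80} 2649--2666.

\bibitem{hw}
Hoekstra, J. and Windmeijer, F. (2026). Best feasible conditional
critical values for a more powerful subvector Anderson--Rubin test.
arXiv:2601.17843.

\bibitem{james}
James, A. T. (1964). Distributions of matrix variates and latent roots
derived from normal samples. \emph{Ann. Math. Statist.} \textbf{35}
475--501.

\bibitem{kz}
Katiyar, E. and Zhao, Q. (2021). On testing mean proportionality of
multivariate normal variables. arXiv:2103.05574.

\bibitem{lb}
Londschien, M. and B\"uhlmann, P. (2024). Weak-instrument-robust
subvector inference in instrumental variables regression: A subvector
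Lagrange multiplier test and properties of subvector Anderson--Rubin
confidence sets. arXiv:2407.15256.

\bibitem{matsuda}
Matsuda, T. Stochastic monotonicity of noncentral Wishart eigenvalues.
Preprint, arXiv:2612.44485.

\bibitem{muirhead}
Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical
Theory}. Wiley, New York.

\bibitem{po}
Perlman, M. D. and Olkin, I. (1980). Unbiasedness of invariant tests for
MANOVA and other multivariate problems. \emph{Ann. Statist.} \textbf{8}
1326--1341.

\bibitem{plagnol}
Plagnol, V., Smyth, D. J., Todd, J. A. and Clayton, D. G. (2009).
Statistical independence of the colocalized association signals for type
1 diabetes and RPS26 gene expression on chromosome 12q13.
\emph{Biostatistics} \textbf{10} 327--334.

\bibitem{schott}
Schott, J. R. (1984). Optimal bounds for the distributions of some test
criteria for tests of dimensionality. \emph{Biometrika} \textbf{71}
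561--567.

\bibitem{wallace}
Wallace, C. (2013). Statistical testing of shared genetic control for
potentially related traits. \emph{Genetic Epidemiology} \textbf{37}
802--813.

\end{thebibliography}

\end{document}
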